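# LOCALIZED MODEL COMBINATION UNDER ALL SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

Under squared error, a combination of regression estimates with global weights can do as well as the best of them. We determine what is possible under a general symmetric norm of the estimation error. Up to a remainder, the best attainable error is the largest norm that results from subtracting a conditional expectation from the error of the best candidate. For the $L_p$ norm, this identifies the optimal leading constant of the oracle inequality as Franchetti's constant. One polynomial-time estimator, a convex combination of the candidates with location-dependent weights, attains the bound for all the norms at once. Localization is necessary: global weights give a larger constant for every finite $p\ne2$, and no constant at all for two values of $p$ together.

## 1. INTRODUCTION

When several regression procedures are available, their ranking often changes with the value of the predictor. For this reason Yang (2008) proposed selecting among them locally, and he pointed to combination with $x$-dependent weights as a further source of improvement (see also Pan, Xiao, and Huang, 2006; Gao, He, and Yang, 2026). The purpose of localization in that work is to beat the globally best candidate. We show that it has a second role. Once the loss is not squared error, localization is needed even to come as close as possible to the globally best candidate.

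Two situations lead to this problem.

1. An estimated regression function is used by people with different concerns. One cares about its average absolute error, and another about its error on the worst-served part of the population. Different candidates are best for them, but only one estimate is reported.
2. There is a single loss, such as the $L_p$ distance to the regression function, and it is not quadratic. Prediction error then no longer equals estimation error plus a constant, so cross validation does not measure the quantity of interest.

For squared error the theory is well developed. The best of $M$ candidates can be matched with leading constant 1 and a remainder of order $(\log M)/n$ (see, e.g., Tsybakov, 2003; Audibert, 2007; Lecué and Rigollet, 2014). For other norms the classical constant is 3. It comes from minimum distance selection (Yatracos, 1985; Devroye and Lugosi, 2001), and Goldenshluger (2009) obtained it for each $L_p$ norm with a rule that depends on $p$.

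For density estimation in $L_1$, Bousquet, Kane, and Moran (2019) showed that the optimal constant is 2, and Aamand, Aliakbarpour, Chen, and Silwal (2025) showed that mixtures of the candidates do not attain it. Absolute error in regression is studied by Hengartner and Wegkamp (2001) and, through betting on signs, by Li, Han, and Jun (2026). We claim no novelty for the values 2 and 1 at $p=1$ and $p=2$. To our knowledge, the optimal constant was not known for the other finite $p$ or for general symmetric norms, nor was it known that one estimator can attain all the constants together.

The setting is as follows. Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, be independent and identically distributed, and let $Y_i=f(X_i)+\varepsilon_i$. The predictor has an unknown distribution $\mu$ on a measurable space $\mathcal X$. The candidates $f_1,\dots,f_M$ are obtained from a separate part of the data and are treated as fixed. No smoothness is required of $f$ or of the candidates. A *global combination* has the form $\sum_j\hat w_jf_j(x)$ with $\sum_j\hat w_j=1$. A *localized combination* has the form $\sum_j\hat w_j(x)f_j(x)$, with nonnegative weights that sum to one at each $x$.

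Section 2 illustrates the two difficulties involved, and Section 3 introduces the norms. Section 4 gives the estimator and its oracle inequality. Section 5 shows that the inequality is optimal and that global weights cannot attain it. Section 6 concludes. The proofs are in the Appendix.

## 2. A MOTIVATING ILLUSTRATION

In this section $X$ is uniform on $[0,1)$.

### 2.1. Global Weights Cannot Serve Two Losses

Fix $1\le p<q<\infty$, and put $s=(1/p+1/q)/2$ and $\theta=(1/p-1/q)/2$. For $0<\gamma<1/2$, let

$$f=0,\qquad f_1=I_{[0,\gamma)},\qquad f_2=\gamma^{s}I_{[1/2,1)}.$$

The first candidate makes a large error rarely, and the second makes a small error often. Let $g=wf_1+(1-w)f_2$. If $|w|\ge1/2$, then $\|g-f\|_q\ge\frac12\gamma^{-\theta}\|f_2-f\|_q$. Otherwise $\|g-f\|_p\ge\frac14\gamma^{-\theta}\|f_1-f\|_p$. As $\gamma\to0$, every global combination loses an unbounded factor in one of the two norms, even if $f$ is known.

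### 2.2. Why the Leading Constant Exceeds One

Let $f_1=a$ and $f_2=-a$ be constants. Suppose $f$ equals $a$ on 90% of the space and $-9a$ on the rest, with the two parts interlaced much more finely than the sample can resolve. The $L_1$ errors of the candidates are $a$ and $2.6a$.

The local averages of $f$ vanish, so its variation looks like noise, and the data need not distinguish $f$ from $-f$. The best compromise is the zero function, whose error is $1.8a$. This error is that of the better candidate after its mean has been subtracted. Such centering never increases an $L_2$ norm, but it can increase other norms. We will see that it is the only obstruction.

## 3. SYMMETRIC NORMS AND CENTERING

DEFINITION 1. *A symmetric norm $N$ assigns to each bounded random variable $U$ a number $N(U)$ that depends only on the distribution of $|U|$. On every probability space it is a norm, with $N(1)=1$, with $N(U)\le N(V)$ when $|U|\le|V|$, and with $N(E(U\mid\mathcal G))\le N(U)$ for every $\sigma$-field $\mathcal G$.*

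These are the usual properties of rearrangement-invariant norms (Bennett and Sharpley, 1988). Examples are the $L_p$ norms, the Orlicz norms generated by convex losses, and the average of $|U|$ over its largest 5% of values. For a function $g$ on $\mathcal X$, we write $N(g)$ for $N(g(X))$ with $X\sim\mu$.

DEFINITION 2. *The centering envelope of $N$ is*

$$N^\circ(U)=\sup N\big(V-E(V\mid\mathcal G)\big),$$

*where the supremum is over all random variables $V$ with $|V|$ distributed as $|U|$ and all finite $\sigma$-fields $\mathcal G$. The centering constant is $K(N)=\sup_{U\ne0}N^\circ(U)/N(U)$.*

Attaching a random sign to $U$ shows that $N\le N^\circ$, and the triangle inequality gives $N^\circ\le2N$. For the $L_2$ norm, $N^\circ=N$.

The centering constant of $L_p$, denoted by $\kappa_p$, is known from Banach space theory (Franchetti, 1990; Móri, 2009; Shargorodsky and Sharia, 2023). We have $\kappa_1=2$, and for $1<p<\infty$,

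$$\kappa_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.\tag{1}$$

The constant is attained by a two-valued $V$ with trivial $\mathcal G$, and for $p=1$ it is approached by such variables. It exceeds 1 unless $p=2$. For instance, $\kappa_{3/2}=\kappa_3\approx1.096$ and $\kappa_4\approx1.212$.

The remainder terms involve the modulus

$$\omega_N(t)=\sup\{N(U):|U|\le1,\ EU^2\le t^2\}.$$

For $L_p$ and $t\le1$ it equals $t^{\min(1,2/p)}$. It tends to zero with $t$ whenever $N(I_B)\to0$ as $P(B)\to0$, a condition that excludes the supremum norm.

## 4. A LOCALIZED COMBINATION METHOD

Two conditions are needed.

**Condition 1.** $|f|\le1$ and $|f_j|\le1$ for all $j$.

**Condition 2.** For a known $\sigma>0$, $E(e^{t\varepsilon_i}\mid X_i)\le e^{\sigma^2t^2/2}$ for all real $t$.

At each $x$, the method computes an M-estimate of the location of the numbers $f_1(x),\dots,f_M(x)$. Each candidate has its own score function, which is learned from the data.

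Let $\Gamma=\{k/n:k\in\mathbb Z,\ |k|\le2n\}$. A *score* is an odd nondecreasing function $\psi:\Gamma\to[-1,1]$. We use three lists of scores:

- the linear score $\psi(u)=u/2$;
- the step scores, whose values lie in $\{0\}\cup\{\pm2^{-l}:0\le l\le\lceil\log_2n\rceil\}$;
- the one-step scores, which are the step scores with exactly one positive value.

Let $\pi$ be the average of the uniform distributions on the three lists. For a function $\phi$ on $\Gamma$, let $\bar\phi$ be its piecewise linear interpolation on $[-2,2]$.

Let $\mathcal A$ be a finite collection of regions on which a guarantee is wanted, with $\mathcal X\in\mathcal A$. The choice $\mathcal A=\{\mathcal X\}$ is allowed. Put $\eta=1/(54+3\sigma^2)$ and $W_0(j,A,\psi)=\pi(\psi)/(M|\mathcal A|)$. For $i=1,\dots,n$, let $g_i(x)$ be the solution $z$ of

$$\sum_{j,A,\psi}W_{i-1}(j,A,\psi)\,I_A(x)\,\bar\psi\big(z-f_j(x)\big)=0.\tag{2}$$

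The left side is continuous and strictly increasing on $[-1,1]$, and its root lies between $\min_jf_j(x)$ and $\max_jf_j(x)$. With $d_{ij}=g_i(X_i)-f_j(X_i)$, update the weights by

$$W_i=W_{i-1}e^{\eta\ell_i},\qquad \ell_i(j,A,\psi)=I_A(X_i)\Big\{\big(g_i(X_i)-Y_i\big)\bar\psi(d_{ij})-\tfrac16\,\overline{\psi^2}(d_{ij})\Big\}.\tag{3}$$

Thus a candidate is rewarded when the response falls on its side of the current combination. The final estimator is

$$\hat f=\frac1n\sum_{i=1}^ng_i .$$

It is a localized combination. We also define a localized selection $\tilde f$, which takes at each $x$ the candidate value nearest to $\hat f(x)$.

THEOREM 1. *Assume Conditions 1 and 2. Let $0<\alpha<1$ and $L=\log(2M|\mathcal A|/\alpha)$. With probability at least $1-\alpha$, the following statements hold simultaneously for all $j$, all $A\in\mathcal A$, and all symmetric norms $N$.*

*(a) With $t_n=\{(L+\log^2n)/n\}^{1/2}$,*

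$$N\big((\hat f-f)I_A\big)\le N^\circ\big((f_j-f)I_A\big)+C\omega_N(t_n).$$

*(b) For every $1\le p<\infty$,*

$$\|(\hat f-f)I_A\|_p\le\kappa_p\|(f_j-f)I_A\|_p+C_p\Big(\frac{L+\log n}{n}\Big)^{\min(1/2,\,1/p)}.$$

*(c) $\|(\hat f-f)I_A\|_2^2\le\|(f_j-f)I_A\|_2^2+CL/n$.*

*(d) $N((\tilde f-f)I_A)\le3N((f_j-f)I_A)+C\omega_N(t_n)$.*

*Here $C$ depends only on $\sigma$, and $C_p$ only on $\sigma$ and $p$.*

The estimator does not depend on the norm, and the bounds do not involve the dimension of $X$. When $\mathcal A=\{\mathcal X\}$, location enters only through the candidates' predictions, so no neighborhood size has to be chosen. Part (d) shows that a single localized selection achieves the classical factor 3 for all norms together. By Section 2.1, no global combination does this with any factor.

Part (a) is finer than a bound with leading constant $K(N)$. For example, for the $L_p$ norm with $p\le2$ we have $N^\circ(U)\le\|U\|_2$. The factor is therefore close to 1 when the error of the best candidate has nearly constant magnitude.

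The number of step scores is superpolynomial, but they need not be listed. For fixed $(j,A)$, the sum $\sum_{s\le i}\ell_s$ splits into terms that each involve one value $\psi(u)$. Sums over monotone $\psi$ can thus be computed by dynamic programming along $\Gamma$. Since (2) is piecewise linear, $\hat f(x)$ requires a number of operations polynomial in $n$, $M$, and $|\mathcal A|$.

Several ingredients come from sequential prediction. Choosing the forecast so that a weighted sum of tests cannot grow is defensive forecasting (Vovk, Takemura, and Shafer, 2005; Chernov and Vovk, 2009). The indicators $I_A$ are the specialists of Freund, Schapire, Singer, and Warmuth (1997). Part (c) is of a known type: see Chatterjee and Goswami (2022) for bounds on many regions, and van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023) for bounds in probability.

Serving many losses with one predictor is also the aim of omniprediction (Gopalan, Kalai, Reingold, Sharan, and Wieder, 2022), where threshold tests have been used (Okoroafor, Kleinberg, and Kim, 2025). The losses there are functions of the observed response, whereas ours depend on the unobserved $f$. The new step is Lemma 1 in the Appendix, which turns monotone tests into the sharp bound for every norm.

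### Example

Consider the preference region problem of Yang (2008, Sect. 5). There are two procedures, and $f_B=f_1I_B+f_2I_{B^c}$ for $B$ in a class $\mathcal B$. Suppose $\mathcal B$ has a given $\epsilon$-net of size $e^{H(\epsilon)}$ under the distance $\mu(B\triangle B')$. Apply the method with $\mathcal A=\{\mathcal X\}$ to the functions $f_B$ with $B$ in the net. The result is still a localized combination of $f_1$ and $f_2$. With probability at least $1-\alpha$, for all finite $p\ge1$,

$$\|\hat f-f\|_p\le\kappa_p\inf_{B\in\mathcal B}\|f_B-f\|_p+4\epsilon^{1/p}+C_p\Big(\frac{H(\epsilon)+\log(2n/\alpha)}{n}\Big)^{\min(1/2,\,1/p)}.$$

The best region may change with $p$, while the estimator does not. For squared error, part (c) gives leading constant 1 and a remainder of order $\epsilon+\{H(\epsilon)+\log(2/\alpha)\}/n$.

## 5. OPTIMALITY AND THE NEED FOR LOCALIZATION

In this section $X$ is uniform on $[0,1)$. For a random variable $U$ with $|U|\le\min(1/2,\sigma)$, define

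$$\mathcal R_n(N,U)=\inf_{\check f}\,\sup\,EN(\check f-f).$$

The supremum is over pairs of candidates, regression functions, and error distributions that satisfy Conditions 1 and 2 and for which one of the two variables $|f_j(X)-f(X)|$ is distributed as $|U|$. The estimator $\check f$ is arbitrary and may use $N$, the distribution of $U$, and the candidates. Let $\mathcal R_n^{\rm nor}(N,U)$ be the same quantity when the errors are known to be normal with mean zero and variance $\sigma^2$, independently of $X$.

THEOREM 2. *Let $N$ be a symmetric norm.*

*(a) $\mathcal R_n(N,U)\ge N^\circ(U)$ for every $n$.*

*(b) If $0<a_n=o(n^{-1/6})$, then $\liminf_n a_n^{-1}\mathcal R_n^{\rm nor}(N,a_nU)\ge N^\circ(U)$.*

*(c) Let $1\le p<3$, $K<\kappa_p$, and $\gamma>0$. Under normal errors, no estimator satisfies*

$$E\|\check f-f\|_p\le K\min_{j=1,2}\|f_j-f\|_p+O(n^{-\gamma})$$

*uniformly under Condition 1.*

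*(d) For every $M\ge2$ there are $M$ candidates such that, under normal errors,*

$$\inf_{\check f}\max_{f\in\{f_1,\dots,f_M\}}EN(\check f-f)\ge c\,\omega_N\Big(\sqrt{(\log M)/n}\Big),$$

*where $c>0$ depends only on $\sigma$.*

Taking $\alpha=1/n$ in Theorem 1(a) and using Theorem 2(a), we obtain

$$N^\circ(U)\le\mathcal R_n(N,U)\le N^\circ(U)+C\omega_N\big(n^{-1/2}\log n\big).\tag{4}$$

Whenever $\omega_N(t)\to0$ as $t\to0$, the minimax risk therefore converges to $N^\circ(U)$ for every $U$, and the optimal leading constant is exactly $K(N)$. For $L_p$, the examples that force $\kappa_p$ have trivial $\mathcal G$, and their errors are independent of $X$.

Parts (b) and (c) show that the obstruction persists when the error distribution is known. Under normal errors, $K(N)$ cannot be lowered as long as the remainder is $o(n^{-1/6})$. For $p<3$, the constant $\kappa_p$ cannot be lowered with any polynomially small remainder.

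Part (d) bounds the remainder, whatever the leading constant. With $\mathcal A=\{\mathcal X\}$, the remainder in Theorem 1(b) has the optimal order when $M$ is at least a fixed positive power of $n$. The one in Theorem 1(a) has the optimal order when $\log M\ge\log^2n$. For smaller $M$, both are optimal up to logarithmic factors.

The last result shows that global weights fall short even when only one norm matters.

THEOREM 3. *Let $1\le p<\infty$ and $p\ne2$. There are three candidates and constants $K>\kappa_p$ and $c_0>0$ such that, for every $n$ and every global combination $\check f$,*

$$\sup\Big\{E\|\check f-f\|_p-K\min_j\|f_j-f\|_p\Big\}\ge c_0,$$

*where the supremum is over regression functions and errors satisfying Conditions 1 and 2.*

Among the norms $L_p$ with $p$ finite, $L_2$ is thus the only one for which global averaging attains the optimal oracle inequality.

## 6. CONCLUDING REMARKS

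Two familiar features of model combination, that the leading constant can be 1 and that global weights suffice, depend on the use of squared error. In general the error of the best candidate can be matched only up to centering, and reaching that limit requires weights that vary with $x$. With such weights the norm need not be chosen in advance, because the same estimator reaches the limit for all of them.

Some questions remain. We have not determined whether the logarithms of $n$ in Theorem 1 are needed when $M$ is small. If the errors are known to be normal and $p\ge6$, the remainder in Theorem 1(b) is too large for Theorem 2(b) to apply, and higher moments of the response might then allow a smaller constant. Finally, the candidates are fitted on separate data, so the results do not address the cost of data splitting.

## APPENDIX

Let $D$ be a random variable with finitely many values. Let $\mathcal C$ be the cone of nondecreasing functions of $D$, and let $\Pi$ be the $L_2$ projection onto $\mathcal C$. We use two standard properties of isotonic regression (Robertson, Wright, and Dykstra, 1988, Sect. 1.3):

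$$E\{(U-\Pi U)V\}\le0\ \text{ for all }V\in\mathcal C,\qquad \Pi U=E(U\mid\Pi U).\tag{A.1}$$

LEMMA 1. *Let $R$ be bounded and put $S=R-D$. For every symmetric norm $N$,*

$$N(R)\le\max_{\mathcal G\subseteq\sigma(D)}N\big(S-E(S\mid\mathcal G)\big)+N(\Pi R),\qquad N(D)\le N(S)+N(\Pi R).$$

**Proof.** The norm $N$ is bounded by the supremum norm, and $\Pi$ is an $L_2$ contraction into a finite-dimensional space. All the terms are therefore continuous under uniform convergence of $R$. We may thus assume that $R$ has finitely many values and work on the finite probability space generated by $(R,D)$.

By the Hahn–Banach theorem there is a variable $\phi$ with $E(R\phi)=N(R)$ and $E(U\phi)\le N(U)$ for all $U$. Put $\chi=\Pi\phi$ and $\mathcal G=\sigma(\chi)\subseteq\sigma(D)$. By (A.1), $\chi=E(\phi\mid\mathcal G)$. Hence, for all $U$,

$$E(U\chi)=E\{\phi\,E(U\mid\mathcal G)\}\le N(U).\tag{A.2}$$

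Now write

$$N(R)=E\{S(\phi-\chi)\}+E\{D(\phi-\chi)\}+E(R\chi).$$

The first term equals $E[\phi\{S-E(S\mid\mathcal G)\}]$, which is at most $N(S-E(S\mid\mathcal G))$. The second is nonpositive by (A.1), because $D\in\mathcal C$. Because $\chi\in\mathcal C$, the third is at most $E(\chi\,\Pi R)$, and hence at most $N(\Pi R)$ by (A.2).

For the second inequality, choose $\phi$ with $E(D\phi)=N(D)$ instead. The same facts give

$$N(D)\le E(D\chi)=E(R\chi)-E(S\chi)\le N(\Pi R)+N(S).\qquad∎$$

**Proof of Theorem 1.** We first show that no score is strongly correlated with the errors of the $g_i$. Let $\mathcal F_i$ be generated by the first $i$ observations. For a triple $(j,A,\psi)$, write

$$r=g_i(X_i)-f(X_i),\qquad a=I_A(X_i)\bar\psi(d_{ij}),\qquad b=I_A(X_i)\overline{\psi^2}(d_{ij}).$$

Then $|r|\le2$, $a^2\le b\le1$, and $\ell_i=(r-\varepsilon_i)a-b/6$. The choice of $\eta$ gives $\eta^2\sigma^2/2+9\eta^2=\eta/6$. By Condition 2 and the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$,

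$$E(e^{\eta\ell_i}\mid\mathcal F_{i-1},X_i)\le\exp(\eta ra-9\eta^2b)\le1+\eta ra.$$

Multiply by $W_{i-1}$ and sum over the triples. Since $r$ does not depend on the triple, the linear term vanishes by (2). It follows that $E\sum W_n\le1$.

In the other direction, put $v=\eta(-ra+b/3)$. Condition 2 gives $E(e^{-\eta\ell_i}\mid\mathcal F_{i-1},X_i)\le e^v$. We have $|v|\le1$ and $v^2\le9\eta^2b\le\eta b/6$. Using $e^v\le1+v+v^2$, we get

$$E(e^{-\eta\ell_i}\mid\mathcal F_{i-1})\le e^{-\eta m_i},\qquad m_i=E(ra-b/2\mid\mathcal F_{i-1}).$$

Thus $W_n'=W_0\exp\{\eta\sum_i(m_i-\ell_i)\}$ also satisfies $E\sum W_n'\le1$.

By Markov's inequality, with probability at least $1-\alpha$ both $\sum W_n$ and $\sum W_n'$ are at most $2/\alpha$. Since $W_nW_n'=W_0^2\exp(\eta\sum_im_i)$, on this event every triple satisfies

$$\frac1n\sum_{i=1}^nm_i\le\Delta_\psi:=\frac{2}{\eta n}\Big(L+\log\frac1{\pi(\psi)}\Big).\tag{A.3}$$

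A step score is determined by $\lceil\log_2n\rceil+1$ thresholds, each with at most $2n+1$ possible values. Hence $n\Delta_\psi$ is at most $CL$ for the linear score, $C(L+\log n)$ for a one-step score, and $C(L+\log^2n)$ for a step score. From now on the data are fixed in the event (A.3), which does not involve $N$.

Fix $j$ and $A$. On an auxiliary space, with probability $\mathbb P$ and expectation $\mathbb E$, take independent variables $X\sim\mu$, $\iota$ uniform on $\{1,\dots,n\}$, and $\tau$ uniform on $\{-1,1\}$. Define

$$R=\tau I_A(X)(g_\iota-f)(X),\qquad D_0=\tau I_A(X)(g_\iota-f_j)(X),$$

$$V=R-D_0=\tau I_A(X)(f_j-f)(X).$$

Let $D$ be obtained by rounding $D_0$ at random to a neighboring point of $\Gamma$, with conditional mean $D_0$. Then $|D-D_0|\le1/n$, and $\mathbb E\{\phi(D)\mid X,\iota,\tau\}=\bar\phi(D_0)$ for every function $\phi$ on $\Gamma$. Because scores are odd, (A.3) reads

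$$\mathbb E\{R\psi(D)\}-\tfrac12\mathbb E\psi(D)^2\le\Delta_\psi.\tag{A.4}$$

Also, $I_A(\hat f-f)(X)=\mathbb E(\tau R\mid X)$ and $I_A(\hat f-f_j)(X)=\mathbb E(\tau D\mid X)$. Therefore

$$N\big((\hat f-f)I_A\big)\le N(R),\qquad N\big((\hat f-f_j)I_A\big)\le N(D).\tag{A.5}$$

Next we bound $H=\Pi R=h(D)$. By (A.1), $|H|\le2$. The pairs $(R,D)$ and $(-R,-D)$ have the same distribution and the projection is unique, so $h$ is odd. Extend it to an odd nondecreasing function on all of $\Gamma$, still bounded by 2.

Suppose $\psi(D)$ is a function of $H$ that lies between $0$ and $H$. By (A.1),

$$\mathbb E\{R\psi(D)\}=\mathbb E\{H\psi(D)\}\ge\mathbb E\psi(D)^2,$$

and (A.4) gives $\mathbb E\psi(D)^2\le2\Delta_\psi$. We apply this twice.

First let $\psi$ be the step score obtained by rounding $h$ toward zero. Then $h^2\le4\psi^2+n^{-2}$, so $\mathbb EH^2\le Ct_n^2$. After rescaling $H$ by a constant, this gives

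$$N(H)\le C\omega_N(t_n).\tag{A.6}$$

Second, let $\psi=t\,\mathrm{sgn}(h)I_{\{|h|\ge t\}}$, where $t$ is one of the levels $2^{-l}$. This is a one-step score or zero, and so

$$\mathbb P(|H|\ge t)\le\frac{C(L+\log n)}{nt^2}.$$

With a larger $C$ the bound holds for all $t>0$, since it is trivial for $t<1/n$ and for $t>2$. Take the minimum of this bound and 1, and integrate against $pt^{p-1}$ over $(0,2)$. For $p\ne2$ we obtain

$$\|H\|_p\le C_p\Big(\frac{L+\log n}{n}\Big)^{\min(1/2,\,1/p)}.\tag{A.7}$$

The variable $S=R-D$ differs from $V$ by at most $1/n$. Lemma 1 therefore yields

$$N(R)\le N^\circ(V)+N(H)+2/n,\qquad N(D)\le N(V)+N(H)+1/n.\tag{A.8}$$

Note that $\omega_N(t_n)\ge\min(1,t_n)\ge1/n$. Part (a) follows from (A.5), (A.6), and (A.8). Part (b) for $p\ne2$ follows in the same way from (A.7).

For part (d), we have $|\tilde f-f|\le|\hat f-f|+|\hat f-f_j|$ at every point. Apply (A.5), (A.6), and (A.8), and use $N^\circ\le2N$.

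For part (c), take the linear score in (A.4). Since $\mathbb E(RD)=\mathbb E(RD_0)$ and $\mathbb ED^2\le\mathbb ED_0^2+n^{-2}$,

$$\mathbb ER^2-\mathbb EV^2=2\mathbb E(RD_0)-\mathbb ED_0^2\le4\Delta_\psi+\tfrac12\mathbb ED^2-\mathbb ED_0^2\le CL/n.$$

With (A.5) this proves (c), and hence also (b) for $p=2$. ∎

**Proof of Theorem 2.** Parts (a)–(c) use one construction. Take a variable $V$ with $|V|\le1/2$ and a finite $\sigma$-field $\mathcal G$, and put $Z=V-E(V\mid\mathcal G)$. Partition $[0,1)$ into intervals $B_k$ whose lengths are the probabilities of the atoms of $\mathcal G$. Let $\nu_k$ be the distribution of $Z$ on the $k$th atom; it has mean zero. For $x\in B_k$, let $b(x)$ be the mean of $V$ on that atom.

Divide each $B_k$ into $T>n$ equal cells. On each cell define

$$z(x)=Q_k\big((u(x)+\theta)\bmod1\big),$$

where $Q_k$ is the quantile function of $\nu_k$ and $u(x)\in[0,1)$ is the relative position of $x$ in the cell. The shifts $\theta$ are uniform on $[0,1)$ and independent across cells. For fixed shifts, $z(X)$ has distribution $\nu_k$ on every cell of $B_k$. For fixed $x\in B_k$, the value $z(x)$ also has distribution $\nu_k$.

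The candidates are $f_1=-b$ and $f_2=b$. The regression function is $f=sz$, where $s$ is a uniform random sign. In either case one candidate has absolute error $|z+b|$, which is distributed as $|V|$.

Let $P_s$ be the distribution of one observation given $s$, averaged over the shifts. Let $\mathcal E$ be the event that the $X_i$ fall in distinct cells, so that $P(\mathcal E^c)\le n^2/T$. On $\mathcal E$, the distribution of the sample given $s$ agrees with $P_s^n$.

Let $O$ be the union of the unvisited cells. Given the sample and $s$, the shifts on $O$ retain their original distribution. For any $\check f$,

$$\tfrac12N(\check f-z)+\tfrac12N(\check f+z)\ge\tfrac12N\big((\check f-z)I_O\big)+\tfrac12N\big((\check f+z)I_O\big)\ge N(zI_O).$$

The middle expression involves only the shifts on $O$. Conditioning $zI_O$ on the index $k$ and the value of $z$ multiplies $z$ by the fraction of unvisited cells in $B_k$. Hence $N(zI_O)\ge(1-n/T)N(Z)$.

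Integrate the middle expression over the shifts on $O$, and then over $\mathcal E$ against the common part of $P_1^n$ and $P_{-1}^n$. Letting $T\to\infty$, we find

$$\sup EN(\check f-f)\ge\{1-\mathrm{TV}(P_1^n,P_{-1}^n)\}\,N(Z),\tag{A.9}$$

where TV is the total variation distance.

For (a), take $|V|$ distributed as $|U|$. Given $X\in B_k$, let $\varepsilon=-sZ'$, where $Z'$ is an independent draw from $\nu_k$. This error has mean zero and lies in an interval of length $2\sigma$, so Condition 2 holds by Hoeffding's lemma. The difference of two independent draws from $\nu_k$ is symmetric, and therefore $P_1=P_{-1}$. Now take the supremum over $V$ and $\mathcal G$ in (A.9).

For (b) and (c) we use moment matching, as in Cai and Low (2011). Let $Z$ be bounded, with vanishing odd moments up to order $2m-1$. Let $\varphi$ be the density of the normal error and $q_\pm$ the density of $\pm aZ+\varepsilon$. With $\mathrm{He}_l$ denoting the Hermite polynomials,

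$$\frac{q_\pm(y)}{\varphi(y)}=\sum_{l\ge0}\Big(\frac{\pm a}{\sigma}\Big)^l\frac{EZ^l}{l!}\,\mathrm{He}_l(y/\sigma).$$

Jensen's inequality gives $q_-\ge\varphi\exp\{-a^2EZ^2/(2\sigma^2)\}$. By orthogonality, as $a\to0$,

$$\int\frac{(q_+-q_-)^2}{q_-}\le4e^{a^2EZ^2/(2\sigma^2)}\sum_{l\ {\rm odd}}\Big(\frac a\sigma\Big)^{2l}\frac{(EZ^l)^2}{l!}=O(a^{4m+2}).\tag{A.10}$$

Suppose every $\nu_k$ has this moment property, and replace $V$ by $a_nV$. Then the distance in (A.9) tends to zero whenever $na_n^{4m+2}\to0$. The case $m=1$ always applies, and it proves (b).

For (c), choose a bounded $Z_0$ with mean zero and a constant $b$ such that $\|Z_0\|_p>K\|Z_0+b\|_p$. Choose $m$ with $1/(4m+1)<\gamma$. For large $B$, solve the Vandermonde system

$$\sum_{l=1}^m\beta_l(lB)^{2i-1}=-EZ_0^{2i-1},\qquad i=1,\dots,m.$$

Because $EZ_0=0$, the solution satisfies $\beta_l=O(B^{-3})$. Add mass $|\beta_l|$ at $\mathrm{sgn}(\beta_l)\,lB$ to the distribution of $Z_0$ for each $l$, and renormalize.

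The resulting variable $Z$ has vanishing odd moments up to order $2m-1$. Its $p$th absolute moments about $0$ and $-b$ differ from those of $Z_0$ by $O(B^{p-3})$. Since $p<3$, we have $\|Z\|_p>K\|Z+b\|_p$ for a sufficiently large fixed $B$.

Apply the construction to $a_n(Z+b)$ with trivial $\mathcal G$ and $a_n=n^{-1/(4m+1)}$. By (A.9) and (A.10), the risk exceeds $K\min_j\|f_j-f\|_p$ by at least a positive multiple of $a_n$ for large $n$. This is not $O(n^{-\gamma})$.

For (d), put $m=\lfloor\log_2M\rfloor$ and $t^2=(\log M)/n\le2m/n$. Choose a finitely valued $H\in[0,1]$ with $EH^2\le t^2$ and $N(H)\ge\omega_N(t)/2$. Divide $[0,1)$ into $m$ equal blocks, and let $h$ be a function distributed as $H$ on each block. The candidates are the $2^m$ functions equal to $h$ or $-h$ on each block, with repetitions if $2^m<M$.

Changing one sign changes the distribution of the sample by Kullback–Leibler divergence at most $4/\sigma^2$. The common part of the two distributions then has mass at least $c'=\frac12e^{-4/\sigma^2}$ (Tsybakov, 2009, Lem. 2.6). With the signs chosen uniformly at random, it follows that $E|\check f(x)-f(x)|\ge c'h(x)$ for every $x$.

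Average $|\check f-f|$ over the level sets of $h$, which does not increase $N$. Jensen's inequality in this finite-dimensional space gives $EN(\check f-f)\ge c'N(h)\ge c'\omega_N(t)/2$. ∎

**Proof of Theorem 3.** Let $Z$ be a bounded variable with mean zero, and let $c_1,c_2$ be real numbers, all to be chosen. Divide $[0,1)$ into three equal intervals $B_1,B_2,B_3$. Let $f_j$ equal $ac_1$ on $B_j$ and $ac_2$ elsewhere. Construct $z$ as in the preceding proof, with every $\nu_k$ equal to the distribution of $Z$.

For $s$ uniform on $\{1,2,3\}$, put

$$f=f_sz,\qquad \varepsilon=\{a(c_1+c_2)-f_s(X)\}Z',$$

where $Z'$ is an independent copy of $Z$. Conditions 1 and 2 hold for a small fixed $a>0$. After averaging over the shifts, $Y$ given $X$ is distributed as $a(c_1Z+c_2Z')$, whatever $s$ is. On $\mathcal E$, the sample is therefore independent of $s$.

Let $\xi$ be independent of $Z$, equal to $c_1$ with probability $1/3$ and to $c_2$ otherwise. Put $u=E\xi$. Then

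$$\|f_s-f\|_p=a\|\xi\|_p\|Z-1\|_p.$$

The loss $\lambda_s(w)=\|\sum_jw_jf_j-f_sz\|_p$ of a global combination does not depend on the shifts. The function $\frac13\sum_s\lambda_s(w)$ is convex and invariant under permutations of $w$. Subject to $\sum_jw_j=1$, it is thus minimized by equal weights, where its value is $a\|\xi Z-u\|_p$. Letting $T\to\infty$, we see that this value is a lower bound for the maximal risk. It remains to arrange that

$$\|\xi Z-u\|_p>\kappa_p\|\xi\|_p\|Z-1\|_p.\tag{A.11}$$

For $p=1$, take $c_1=1$ and $c_2=0$. Let $Z$ equal $1$ with probability $0.9$ and $-9$ otherwise. Then $\|\xi Z-u\|_1=2.2\,\|\xi\|_1\|Z-1\|_1$, so (A.11) holds.

For $p>1$ with $p\ne2$, let $V$ be a two-valued variable with $\|V-EV\|_p=\kappa_p\|V\|_p$. Since $\kappa_p>1$, its mean is nonzero, and we scale it so that $EV=-1$. Put $Z=V+1$. Then $\|Z\|_p=\kappa_p\|Z-1\|_p$, and the right side of (A.11) equals $\|\xi Z\|_p$.

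Write $\rho(y)=\mathrm{sgn}(y)|y|^{p-1}$. The convex function $y\mapsto E|Z-y|^p$ is smaller at $1$ than at $0$, so $E\rho(Z)\ne0$. Take $c_1=2+3u$ and $c_2=-1$, which gives $E\xi=u$. As $u\to0$, we have $E\rho(\xi)\to(2^{p-1}-2)/3\ne0$. By convexity and independence,

$$E|\xi Z-u|^p\ge E|\xi Z|^p-p\,u\,E\rho(\xi)\,E\rho(Z).$$

For a small $u$ of the appropriate sign, the right side exceeds $E|\xi Z|^p$. This proves (A.11). ∎
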